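# An Entropy Law for Safe Data-Enabled Iterative Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work counts the iterations that are lost while an unknown smooth nonlinear system learns to repeat one recorded trajectory without violating its constraints. Noise, disturbances and initial errors are bounded by a small fraction $\sigma$ of the safety margin, and an iteration may be stopped early. For fully actuated systems with measured state and known input map, the best deterministic scheme stops $(1+o(1))\,\mathcal E/\log(1/\sigma)$ iterations in the worst case, as $\sigma\to0$ on long tasks. Here $\mathcal E$ is the entropy, or logarithmic volume expansion, along the trajectory. A regularized data-driven predictor attains this count without excitation. We then treat input/output systems with $m$ inputs and an unknown input map, whose linearization is uniformly null controllable in $N$ steps. Left-kernel exploration gives an upper bound of the same form with an extra factor of order $mN$, which deterministic schemes cannot avoid. If stops are forbidden and the record can be replayed exactly, the prior bound on the growth rate takes the place of the true entropy.

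## I. Introduction

In *direct data-driven control*, recorded trajectories serve as the model. For linear time-invariant (LTI) systems this is justified by the Fundamental Lemma [1], on which data-enabled predictive control (DeePC) is built [2]. When a task is repeated, past iterations can also certify safety [3]. The DeePRC algorithm of Zhang, Zuliani, Balta and Lygeros [4] combines the two ideas. Starting from one safe and sufficiently exciting trajectory, it designs a tube controller and explores inside the tube with a left-kernel rule based on [5]. Its exploration time does not grow with the length of the task.

This guarantee concerns noise-free LTI systems, and [4] leaves open the extension to nonlinearities, measurement noise, disturbances and varying initial conditions. These effects create a circular difficulty. Each part of a nonlinear trajectory has its own linearization, which can only be learned there. If the system is unstable, reaching that part safely already requires feedback along the way. We ask how many iterations it takes to resolve this circularity.

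Data from several experiments are used for time-varying systems in [6]. Local linear models give polynomial sample bounds for nonlinear trajectory optimization in [7], without hard constraints. The safe iterative scheme of [8] requires the first trajectory to have a margin that grows geometrically in time when the uncertain closed loop is expansive. Safe identification is studied in [9], and stabilization within a single run in [10]–[13]. Separately, data-rate theorems identify entropy as the channel capacity needed to control or observe a *known* system [14]–[16]. To our knowledge, no earlier result relates entropy to the number of iterations needed to learn an *unknown* one.

In this paper, we prove such a relation. For fully actuated systems with measured state and known input map, the optimal worst-case performance of deterministic schemes satisfies
$$
(\text{stopped iterations})\times\log(1/\sigma)\ \sim\ \text{entropy along the trajectory}
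$$
for small $\sigma$ and long tasks (Corollary 6). The upper bound holds for each individual system, and its constants do not depend on the state dimension. For uniformly null-controllable input/output systems with an unknown input map, we determine the worst-case count up to an absolute constant in the same regime. We do so both with stops (Theorem 7 and Proposition 8) and, assuming exact replay, without them (Theorem 9 and Proposition 10).

The proofs borrow the volume counting of data-rate theorems, the orthogonalization used to compute Lyapunov exponents [17], and the determinant potential of least squares [18]. Lower bounds that fix a system one direction at a time appear in [10].

*Notation.* $[a,b]$ is an integer interval when it indexes time. $|x|$ is the Euclidean norm, and $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. $\mathrm{sv}_i(A)$ is the $i$-th largest singular value, $\mathrm{col}(\cdot)$ stacks its arguments, and $\log^+=\max\{\log,0\}$. We write $\mathrm{vol}(X)=\det(X^\top X)^{1/2}$. In the technical statements and proofs, $O(\cdot)$ and the small constant $c>0$ depend only on the parameters $M$ and $\beta$ introduced below.

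## II. Preliminaries

### A. Problem Setting

The task has $T=NH$ steps, divided into $H$ blocks whose length $N$ is the prediction horizon. Measurements of one completed iteration are given. We call it the *record* and mark it with a superscript $0$. Units are chosen so that the constraints contain a tube of radius one around the record.

A *scheme* runs iterations $j=1,2,\dots$ and selects inputs from all measurements obtained so far. It may *stop* an iteration, after which the system is reset. It is *safe* for a class of systems if every iteration stays in the tube until it ends or is stopped, for every system in the class and every admissible noise realization. We denote by $S$ the total number of stopped iterations. Schemes are deterministic unless stated otherwise, and the noise bound $\sigma\in(0,1)$ is known.

Our first class consists of the fully actuated systems
$$
x_{t+1}=f_t(x_t)+u_t+d_t,\qquad y_t=x_t+e_t, \tag{1}
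$$
where $x_t\in\mathbb R^n$, the maps $f_t$ are unknown, and $|d_t|,|e_t|,|x_0-x^{\rm S}|\le\sigma$. The tube is $|x_t-y_t^0|\le1$, $|u_t-u_t^0|\le1$.

**Assumption 1.** On the unit ball around $y_t^0$, the Jacobian of $f_t$ is bounded by a known $M\ge2$ and is $M$-Lipschitz.

Let $A_t$ be this Jacobian at $y^0_t$, and let $\Phi_k=A_{kN+N-1}\cdots A_{kN}$.

The second class is described by inputs in $\mathbb R^m$ and outputs in $\mathbb R^p$. Let $\bar u_k\in\mathbb R^\mu$, with $\mu=mN$, stack the inputs of block $k$, and let $w_k$ stack its inputs and outputs. As in [4], the extended state $\xi_{k+1}=Ew_k$ consists of the last $\ell\le N$ input/output samples. The system is
$$
w_k=\varphi_k(\xi_k,\bar u_k)+d_k, \tag{2}
$$
with $\varphi_k$ unknown. The disturbance $d_k$ and the measurement error act on the outputs and have norm at most $\sigma$ in each block. The initial value $\xi_0$ lies within $\sigma$ of a fixed point and is measured with error at most $\sigma$. The tube requires the inputs and the outputs of each block to lie within distance one of those of the record. Stops occur between blocks.

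Let $[C_k\ D_k]$ be the Jacobian of $\varphi_k$ on the record. For this class, set $\Phi_k=EC_k$, $B_k=ED_k$ and $B_{-1}=0$.

**Assumption 2.** On the unit ball around $(\xi_k^0,\bar u_k^0)$, the Jacobian of $\varphi_k$ is bounded by a known $M\ge2$ and is $M$-Lipschitz. There are unknown $K_k^*$ with $\|K_k^*\|\le M$ and $\Phi_k+B_kK_k^*=0$.

A controllable and observable LTI system of order $n$ satisfies Assumption 2 for some $M$ if $\ell$ bounds its lag and $N\ge n+\ell$. Indeed, one can reconstruct the state, steer it to zero and rest for $\ell$ steps. Neither class requires stability or an exciting record.

### B. Review of Entropy

For a matrix $A$ and $\beta\in(0,1]$, define
$$
h(A)=\sum_i\log^+\mathrm{sv}_i(A),\qquad \mathcal E_\beta=\sum_{k=0}^{H-1}h(\Phi_k/\beta).
$$
The number $e^{h(A)}$ is the largest factor, at least one, by which $A$ expands volumes of any dimension. Hence
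$$
\mathrm{vol}(AX)\le e^{h(A)}\mathrm{vol}(X),\qquad h(AB)\le h(A)+h(B). \tag{3}
$$
We call $\mathcal E=\mathcal E_1$ the *entropy along the record*. Taking $\beta<1$ also counts directions that contract only slightly. For a constant matrix $A$, the ratio $h(A^N)/N$ tends to the sum of $\log^+|\lambda|$ over its eigenvalues, which is the rate in [14], [15].

## III. Passive Learning Scheme

This section treats system (1). In each block we apply the recorded inputs and add a correction $v_k$ to the last one. The measured deviation and the free response are
$$
z_k=y_{kN}-y^0_{kN},\qquad \zeta_k=z_{k+1}-v_k .
$$

**Lemma 1.** *Under Assumption 1, there is $L\ge2$, depending only on $M$ and $N$, such that $\|\Phi_k\|\le L$ and, whenever $|z_k|,\sigma\le L^{-2}$,*
$$
\zeta_k=\Phi_kz_k+\nu_k,\qquad |\nu_k|\le L(\sigma+|z_k|^2). \tag{4}
$$
*Moreover, all states of the block, including the final one, are within $L(|z_k|+\sigma)+|v_k|$ of the record.*

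*Proof.* Let $\Delta_t=x_t-y_t^0$. The record satisfies $|y^0_{t+1}-f_t(y_t^0)-u_t^0|\le(M+2)\sigma$. Apart from the correction, $\Delta_{t+1}$ is therefore within $(M+3)\sigma$ of $f_t(y_t^0+\Delta_t)-f_t(y_t^0)$. For $|\Delta_t|\le1$, this vector has norm at most $M|\Delta_t|$ and is within $M|\Delta_t|^2/2$ of $A_t\Delta_t$. Iterate $N$ times from $|\Delta_{kN}-z_k|\le\sigma$. ∎

For each block, we store selected deviations and their free responses as columns of matrices $Z_k$ and $Y_k$. Unlike the columns of a Hankel matrix, these come from different iterations. Let $\Lambda_k$ be the diagonal matrix of the column norms of $Z_k$. We use the regularized DeePC-type prediction
$$
\pi_k=Y_kg,\qquad g=\arg\min_{g'}\ |Z_kg'-z_k|^2+\theta^2|\Lambda_kg'|^2, \tag{5}
$$
with $\pi_k=0$ if nothing is stored.

**Algorithm 1: Learning from failures**

*Init:* Choose $\beta\in[1/2,1)$. Set $\theta=\sqrt{\beta(1-\beta)}/L$ and $r=\theta^2/2$. In each iteration, for $k=0,\dots,H-1$:

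1. If $|z_k|<\sigma/r$, set $\pi_k=0$. Otherwise compute $\pi_k$ from (5).
2. Run the block with $v_k=-\pi_k$ if $|\pi_k|\le3Lr$, and with $v_k=0$ otherwise.
3. If $|\zeta_k-\pi_k|>r$, declare a *failure* and end the iteration. Let $[k_0,k]$ be the longest interval ending at $k$ on which $|z_l|\ge\sigma/r$. For each $l\in[k_0,k]$, append $(z_l,\zeta_l)$ to $(Z_l,Y_l)$.

## IV. Safe Exploration with an Unknown Input Map

For system (2), let $z_k$, $v_k$ and $s_k$ be the measured deviations of $\xi_k$, $\bar u_k$ and $w_k$ from the record. For $|z_k|,|v_k|,\sigma\le c$, Taylor's theorem gives
$$
s_k=C_kz_k+D_kv_k+O(\sigma+|z_k|^2+|v_k|^2),\qquad z_{k+1}=Es_k. \tag{6}
$$

### A. Tube Gains

Data cannot reveal $\Phi_k$ on extended states that never occur. We therefore ask only for accuracy on the image of $B_{k-1}$, and call a gain $K_k$ *good* if
$$
\|K_k\|\le M,\qquad \|(\Phi_k+B_kK_k)B_{k-1}\|\le 1/(8M).
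$$

**Lemma 2.** *Under Assumption 2, apply $v_k=K_kz_k+a_k$ with good gains on consecutive blocks starting at $k_0$. If $\varepsilon:=|z_{k_0}|+\max_k|a_k|+\sigma\le c$, then $z_k,v_k,s_k=O(\varepsilon)$ on these blocks.*

*Proof.* The matrix $F_k=\Phi_k+B_kK_k$ equals $B_k(K_k-K_k^*)$, so
$$
\|F_{k+1}F_k\|\le1/4. \tag{7}
$$
While $z_k$ is small, (6) gives $z_{k+1}=O(|z_k|+\varepsilon)$ and $|z_{k+2}|\le|z_k|/4+O(\varepsilon+|z_k|^2)$. The claim follows by induction. ∎

### B. Left-Kernel Exploration Across Iterations

Fix a block $k$ and a list of earlier iterations. Let $\Psi$ collect their regressors $\psi=\mathrm{col}(z_k,v_k)$, and set $\Sigma=\sigma^{3/2}I+\Psi\Psi^\top$. Let $b$ be a leading unit eigenvector of the lower right $\mu\times\mu$ block $(\Sigma^{-1})_{vv}$.

To *probe* the block is to apply $v_k=\pm\sqrt\sigma\,b$, with the sign that maximizes $\psi^\top\Sigma^{-1}\psi$. Then
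$$
\psi^\top\Sigma^{-1}\psi\ge\sigma\|(\Sigma^{-1})_{vv}\|. \tag{8}
$$
The matrix $\sigma^{3/2}\Sigma^{-1}$ is a regularized projector onto the left kernel of $\Psi$, so this is a quantitative form of the rule in [4], [5].

A *batch* for block $k$ is a list of $16\mu$ iterations, each of which probes the block using its predecessors in the list. We require $|z_k|\le\sigma^{3/8}$ and, if $k\ge1$, $z_{k-1},v_{k-1}=O(\sigma^{3/8})$.

Given probes of block $k$ with $|z_k|\le\sigma^{3/8}$, let $[\hat C_k\ \hat D_k]$ minimize the largest residual $|s_k-\hat C_kz_k-\hat D_kv_k|$ over matrices of norm at most $M$. With $\hat\Phi_k=E\hat C_k$, $\hat B_k=E\hat D_k$ and $\hat B_{-1}=0$, choose
$$
K_k\in\arg\min_{\|K\|\le M}\|(\hat\Phi_k+\hat B_kK)\hat B_{k-1}\|. \tag{9}
$$
Both problems are convex. Put $\delta=\mu\sigma^{1/8}$.

**Lemma 3.** *Let Assumption 2 hold and $\delta\le c$.*

*i) If the fitted data contain a batch for block $k$, then $\|\hat D_k-D_k\|=O(\sqrt\mu\,\sigma^{3/16})$.*

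*ii) Suppose in addition that $k=0$, or that the data contain the iterations of a batch for block $k-1$ and $\hat B_{k-1}$ is obtained as in i). Then $\|(\hat C_k-C_k)B_{k-1}\|=O(\delta)$, and $K_k$ is good.*

*Proof.* Consider a batch for block $k$. By (6) and $\Phi_{k-1}=-B_{k-1}K^*_{k-1}$, each regressor is within $O(\sigma^{3/4})$ of the subspace $\mathrm{image}(B_{k-1})\times\mathbb R^\mu$, whose dimension is at most $2\mu$. For $k=0$ this follows from $z_0=O(\sigma)$. Also $|\psi|^2\le2\sigma^{3/4}$.

Split the final matrix $\Sigma$ along this subspace and its orthogonal complement. Fischer's determinant inequality and the arithmetic–geometric mean inequality give
$$
\det(\sigma^{-3/2}\Sigma)\le(1+16\sigma^{-3/4})^{2\mu}e^{O(\mu)}.
$$
Each of the $16\mu$ probes multiplies this determinant by $1+\psi^\top\Sigma^{-1}\psi$, and $\Sigma^{-1}$ decreases along the batch. By (8), the final matrix satisfies $\sigma\|(\Sigma^{-1})_{vv}\|=O(\sigma^{-3/32})=O(\sigma^{-1/8})$. For every matrix $\Theta=[\Theta_z\ \Theta_v]$, it follows that
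$$
\|\Theta_v\|\le\|(\Sigma^{-1})_{vv}\|^{1/2}\|\Theta\Sigma^{1/2}\|
=O(\sigma^{-9/16})\big(\sigma^{3/4}\|\Theta\|+\|\Theta\Psi\|\big). \tag{10}
$$

The true Jacobian is feasible in the fit. Hence $\Theta=[\hat C_k-C_k\ \ \hat D_k-D_k]$ maps each fitted regressor to a vector of norm $O(\sigma^{3/4})$, and (10) proves i).

For ii) with $k\ge1$, let $Z$ collect the vectors $z_k$ of the batch for block $k-1$. The same residual bound, i) and $|v_k|=\sqrt\sigma$ give $\|(\hat C_k-C_k)Z\|=O(\mu\sigma^{11/16})$. For the regressors $\Psi$ of that batch at block $k-1$, we have $Z=[\Phi_{k-1}\ B_{k-1}]\Psi+O(\sqrt\mu\,\sigma^{3/4})$. Applying (10) at block $k-1$ to $\Theta=(\hat C_k-C_k)[\Phi_{k-1}\ B_{k-1}]$ yields the first claim, which is trivial for $k=0$.

The objective in (9) is therefore within $O(\delta)$ of $\|(\Phi_k+B_kK)B_{k-1}\|$ for all $\|K\|\le M$. The latter vanishes at $K_k^*$, so $K_k$ is good. ∎

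**Algorithm 2: Left-kernel exploration with stops**

*Init:* All blocks are *open*, and all lists $\mathcal B_k$ are empty. In each iteration:

1. For $k=0,\dots,H-1$, stop if $|z_k|>\sigma^{3/8}$. Otherwise, probe block $k$ using $\mathcal B_k$ if it is open, and apply $v_k=K_kz_k$ if it is closed.
2. Append the iteration to $\mathcal B_k$ for each open $k$ such that block $\min\{k+1,H-1\}$ was executed.
3. In increasing order of $k$, close each open block with $|\mathcal B_k|=16\mu$. To do so, fit on $\mathcal B_{k-1}\cup\mathcal B_k$, where $\mathcal B_{-1}=\emptyset$, and compute $K_k$ from (9).

## V. Properties and Guarantees

### A. The Entropy Law

A failure requires a deviation to grow from order $\sigma$ to order one. The next proof charges this growth to volume expansion that earlier failures have not used.

**Theorem 4.** *Let Assumption 1 hold and $\sigma<\sigma_0:=r^2/(6L^2)$. Then Algorithm 1 is safe and, for every noise realization,*
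$$
S\le\frac{\mathcal E_\beta}{\log(\sigma_0/\sigma)}. \tag{11}
$$
*The constant $\sigma_0$ depends only on $M$, $N$ and $\beta$.*

*Proof.* *Safety.* We have $|z_0|\le4\sigma\le r$. If $|z_k|\le r$, then (4) gives $|\zeta_k|\le2Lr$. In the absence of a failure, this implies $|\pi_k|\le3Lr$, so
$$
z_{k+1}=\zeta_k-\pi_k,\qquad|z_{k+1}|\le r. \tag{12}
$$
Thus every executed block starts with $|z_k|\le r$. By Lemma 1, all state and input deviations are at most $5Lr<1$.

*Stored data.* If $|z_k|<\sigma/r$, then $|\zeta_k|\le3L\sigma/r\le r$, and no failure occurs in that block. Hence each failure stores a nonempty interval, which starts with
$$
|z_{k_0}|\le3L\sigma/r. \tag{13}
$$
Every stored pair has $\sigma/r\le|z|\le r$. Its residual in (4) therefore satisfies $|\nu|\le2Lr|z|=L\theta^2|z|$.

*Orthogonalization.* Consider the data after any finite number $J$ of failures. Fix a block $k$ with $q\ge1$ stored columns, in chronological order, and drop the index $k$. Take the Cholesky factorization
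$$
Z^\top Z+\theta^2\Lambda^2=R^\top R,
$$
with $R$ upper triangular and positive diagonal entries $\gamma^i$. The Schur complement formula gives
$$
(\gamma^i)^2=\theta^2|z^i|^2+\min_g\big(|Z_{<i}g-z^i|^2+\theta^2|\Lambda_{<i}g|^2\big), \tag{14}
$$
where $<i$ selects the earlier columns. Thus $\gamma^i\le\sqrt2|z^i|$, and deleting earlier columns cannot decrease $\gamma^i$.

The minimizer $g$ in (14) is the vector that was used in (5), and the $i$-th column of $R^{-1}$ is $\mathrm{col}(-g,1,0)/\gamma^i$. Consequently, the columns of $\Omega=YR^{-1}$ are the normalized prediction errors
$$
\omega^i=(\zeta^i-\pi^i)/\gamma^i. \tag{15}
$$
By the residual bound, $Y=\Phi Z+\Delta\,\theta\Lambda$ for a matrix $\Delta$ whose columns have norm at most $\theta L$. Hence $\Omega=[\Phi\ \Delta]Q$, where $Q=\mathrm{col}(Z,\theta\Lambda)R^{-1}$ has orthonormal columns.

Obtain $P$ from $\Phi\Phi^\top$ by raising all eigenvalues below $\beta^2$ to $\beta^2$, and let $\tilde\Omega=P^{-1/2}\Omega$. Then
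$$
\tilde\Omega\tilde\Omega^\top\preceq I+P^{-1/2}\Delta\Delta^\top P^{-1/2}.
$$
Take the trace on the image of $\tilde\Omega$, which has dimension at most $q$. This gives $\|\tilde\Omega\|_F^2\le q+q\theta^2L^2/\beta^2=q/\beta$. By the arithmetic–geometric mean inequality and $\|P\|\le L^2$,
$$
\prod_{i=1}^q\big(\sqrt\beta\,|\tilde\omega^i|\big)\le1,\qquad|\omega^i|\le L|\tilde\omega^i|. \tag{16}
$$

*Growth across one block.* Let $\mathcal F$ index the columns whose iteration failed in this block, and let $\mathcal I$ index the others. For $i\in\mathcal I$, (12) and (15) show that $\gamma^i\omega^i$ is stored at the next block. Denote its Cholesky entry there by $\gamma_+^i$.

Delete all other columns at the next block. By (14) this can only increase these entries, and their product then becomes a volume. Therefore
$$
\prod_{i\in\mathcal I}\frac{\gamma_+^i}{\gamma^i}
\le\mathrm{vol}\begin{bmatrix}\Omega_{\mathcal I}\\ \theta\,\mathrm{diag}(|\omega^i|)_{i\in\mathcal I}\end{bmatrix}
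\le e^{h(\Phi/\beta)}\,\mathrm{vol}\begin{bmatrix}\beta\tilde\Omega_{\mathcal I}\\ \theta\,\mathrm{diag}(|\omega^i|)_{i\in\mathcal I}\end{bmatrix}.
$$
The second inequality applies (3) to $\mathrm{diag}(P^{1/2}/\beta,I)$. Column $i$ of the last matrix has squared norm at most $(\beta^2+\theta^2L^2)|\tilde\omega^i|^2=\beta|\tilde\omega^i|^2$. Hadamard's inequality, (16) and $\beta\ge1/2$ now yield
$$
\prod_{i\in\mathcal I}\frac{\gamma_+^i}{\gamma^i}\ \prod_{i\in\mathcal F}|\omega^i|\le e^{h(\Phi/\beta)}(\sqrt2L)^{|\mathcal F|}. \tag{17}
$$

*Growth along one iteration.* Consider a failure with stored interval $[k_0,k]$, and index its quantities by blocks. By (13) and (15),
$$
r<\gamma_k|\omega_k|\le\frac{3\sqrt2L\sigma}{r}\,|\omega_k|\prod_{l=k_0}^{k-1}\frac{\gamma_{l+1}}{\gamma_l}.
$$
Multiply these inequalities over the $J$ failures, group the factors by block, and use (17). The result is $r^J\le(6L^2\sigma/r)^Je^{\mathcal E_\beta}$. Every stop is a failure, so (11) follows. ∎

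The converse holds even for linear systems with exact measurements and known singular values.

**Theorem 5.** *Consider (1) with $f_t(x)=A_tx$, zero record and $e_t=0$.*

*i) Fix $q\le n$ and numbers $a_{t,1},\dots,a_{t,q}\ge1$ for each $t$. Let a scheme be safe for all sequences of rank-$q$ matrices with these nonzero singular values. For some such sequence and some noise realization,*
$$
S\ge\frac{\sum_th(A_t)}{\log(1/\sigma)}-q.
$$

*ii) Let $n\ge2$, $a>2$ and $A_t=aU_t$, with independent Haar-distributed orthogonal matrices $U_t$. For every randomized scheme that is almost surely safe, some causal choice of admissible noise gives*
$$
\mathbb E S\ge(n-1)\Big(\frac{T\log(a/2)}{\log(1/\sigma)}-1\Big).
$$

*Proof.* For i), we construct the system while the scheme runs. Let $\mathcal P_t$ consist of the first $q$ iterations that apply an input at time $t$, and let $\mathcal P_{-1}=\emptyset$. The construction keeps their states at time $t$ linearly independent.

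*Noise.* Suppose an iteration outside $\mathcal P_{t-1}$ arrives at time $t$ while $\mathcal P_t$ is incomplete. Choose $d_{t-1}$, or the initial error if $t=0$, of norm $\sigma$ and orthogonal to the states of the current members of $\mathcal P_t$. One of its two signs places the new state at distance at least $\sigma$ from their span. All other noise is zero. Such an iteration necessarily comes after all members of $\mathcal P_{t-1}$.

*Dynamics.* Let $x^1,x^2,\dots$ be the states at time $t$ of the members of $\mathcal P_t$. Let $b_i$ be their orthonormal Gram–Schmidt vectors, and let $\rho_i>0$ be the distance of $x^i$ from the span of its predecessors. After the $i$-th member has chosen its input, set $A_tb_i=a_{t,i}o_i$, where $o_i$ is plus or minus the $i$-th coordinate vector. Once $\mathcal P_t$ is complete, let $A_t$ vanish on the orthogonal complement of $b_1,\dots,b_q$.

The next state is $x_+^i=a_{t,i}\rho_io_i+\eta_i$, where $\eta_i$ does not depend on the choice of $o_i$. Write $O_i=[o_1\cdots o_i]$, $X_i=[x_+^1\cdots x_+^i]$ and $m_i=\det(O_i^\top X_i)$, with $m_0=1$. A Schur complement gives
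$$
m_i=m_{i-1}\big(a_{t,i}\rho_i+o_i^\top\tilde\eta_i\big), \tag{18}
$$
where $\tilde\eta_i=\eta_i-X_{i-1}(O_{i-1}^\top X_{i-1})^{-1}O_{i-1}^\top\eta_i$. Choose the sign of $o_i$ so that $o_i^\top\tilde\eta_i\ge0$. Then
$$
\mathrm{vol}(X_i)\ge|m_i|\ge\prod_{l\le i}a_{t,l}\rho_l>0.
$$
Together with the noise rule, this preserves linear independence. Each partial construction extends to a system in the class with the same history, so safety forces all states to have norm at most one.

*Counting.* We may assume $S<\infty$, so that every $\mathcal P_t$ is eventually complete. Let $V_t$ be the volume spanned by its states at time $t$. Then $V_0\ge\sigma^q$, and their successors span a volume of at least $e^{h(A_t)}V_t$.

Suppose $S_{t+1}$ members of $\mathcal P_t$ stop at time $t+1$. Removing their states does not reduce the volume, since these have norm at most one. Each replacement multiplies the volume by at least $\sigma$. Thus
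$$
V_{t+1}\ge\sigma^{S_{t+1}}e^{h(A_t)}V_t. \tag{19}
$$
Finally, $e^{h(A_{T-1})}V_{T-1}\le1$ and $\sum_tS_t\le S$. Hence $\sigma^{q+S}\exp\sum_th(A_t)\le1$, which proves i).

For ii), assume $\mathbb ES<\infty$. Use the same noise rule with $q=n-1$, and put $o_i=U_tb_i$. Given the past, $o_i$ is uniform on the unit sphere of a subspace of dimension at least two. This distribution is a mixture of uniform distributions on great circles.

For uniform $\phi$, the mean of $\log|1+\kappa\cos\phi|$ is $\log((1+\sqrt{1-\kappa^2})/2)$ if $0\le\kappa\le1$, and $\log(\kappa/2)$ if $\kappa\ge1$. It is always at least $-\log2$. The factor in (18) is therefore almost surely nonzero, and its conditional mean log modulus is at least $\log(a\rho_i/2)$. Repeat the count with expected logarithms, using $q\log(a/2)$ in place of $h(A_t)$. ∎

**Corollary 6 (Entropy law).** *Fix $n$, $M$, $N$ and $0<\bar h\le n\log M$. Consider the systems (1) that satisfy Assumption 1 and $\mathcal E\le\bar hT$. Let $S^*(T,\sigma)$ be the smallest worst-case value of $S$ among deterministic schemes that are safe for this class. As $\sigma\to0$ and $T/\log(1/\sigma)\to\infty$,*
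$$
S^*(T,\sigma)=(1+o(1))\,\frac{\bar h\,T}{\log(1/\sigma)}.
$$

*Proof.* For the upper bound, insert $\mathcal E_\beta\le\mathcal E+nH\log(1/\beta)$ into (11), take the limit, and then let $\beta\to1$. For the lower bound, use Theorem 5 with $q=n$ and $a_{t,i}=e^{\bar h/n}$. These systems belong to the class by (3). ∎

Long horizons turn (11) into a bound in terms of Lyapunov exponents. Suppose $(A_t)$ is a stationary ergodic process with exponents $\lambda_i$. The multiplicative ergodic theorem [19] gives $N^{-1}\log\mathrm{sv}_i(\Phi_0)\to\lambda_i$ almost surely. By bounded convergence, for each $\epsilon>0$ and all sufficiently large $N$, the right side of (11) has expectation at most
$$
\frac{\big(\sum_i\max\{\lambda_i,0\}+\epsilon\big)\,T}{\log(\sigma_0/\sigma)}.
$$

### B. The Price of an Unknown Input Map

**Theorem 7.** *Let Assumption 2 hold, $\beta\in[1/2,1)$ and $\sigma\le c\mu^{-8}$. Then Algorithm 2 is safe and*
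$$
S\le\frac{160\,\mu}{\log(1/\sigma)}\sum_{k=0}^{H-1}\log^+\frac{\|\Phi_k\|}{\beta}\le\frac{160\,\mu\,\mathcal E_\beta}{\log(1/\sigma)}.
$$
*After at most $S+16\mu$ iterations, all blocks have good gains.*

*Proof.* Every executed block has $z_k,v_k=O(\sigma^{3/8})$, so (6) gives safety. The list $\mathcal B_k$ consists of the first $16\mu$ iterations that execute block $\min\{k+1,H-1\}$. Hence the closed blocks form an initial interval, and all members of $\mathcal B_{k-1}$ probe block $k$. By Lemma 3, every computed gain is good.

Consider an iteration that stops after block $k$, and let $k_0$ be its first open block. Lemma 2 keeps the deviation at $O(\sigma)$ up to $k_0$, so $k_0\le k$. On open blocks, $|z_{l+1}|\le\|\Phi_l\||z_l|+O(\sqrt\sigma)$. Summing a geometric series in $\beta$ and using $\|\Phi_k\|\le M$, we obtain
$$
\sigma^{3/8}<|z_{k+1}|\le O(\sqrt\sigma)\exp\sum_{l=k_0}^{k-1}\log^+\frac{\|\Phi_l\|}{\beta}.
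$$
For small $c$, the sum is at least $\frac1{10}\log(1/\sigma)$. The iteration joins $\mathcal B_l$ for each $l$ in this sum, so each term is used by at most $16\mu$ iterations. This proves the bound. Finally, $16\mu$ completed iterations fill all lists. ∎

The factor $\mu$ is needed even when there is only one unstable direction.

**Proposition 8.** *Let $a>1$ and $m\ge2$. Consider the scalar systems $x_{t+1}=ax_t+b_t^\top u_t+d_t$, with unknown unit vectors $b_t\in\mathbb R^m$, zero record and $|d_t|,|x_0|\le\sigma$. Every safe scheme has, in the worst case,*
$$
S\ge(m-1)\Big(\frac{T\log a}{\log(1/\sigma)}-1\Big).
$$

*Proof.* Define $\mathcal P_t$ as in Theorem 5, with $q=m-1$. Give its members the successor $ax_t$, and afterwards choose $b_t$ orthogonal to their $q$ inputs. Use the noise to ensure $|x_t|\ge\sigma$ for members that are not in $\mathcal P_{t-1}$. Let $V_t$ be the product of $|x_t|$ over $\mathcal P_t$. Then (19) holds with $a^q$ in place of $e^{h(A_t)}$, and so $\sigma^{q+S}a^{qT}\le1$. ∎

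### C. Learning Without Stops

In [4], every iteration completes the task. We can retain this requirement if the record is exactly repeatable.

**Assumption 3.** The value $\xi_0$ is the same in all iterations, including the record. Disturbances vanish in the record, and in any iteration for as long as it applies the recorded inputs. A bound $a\in[2,M]$ on all $\|\Phi_k\|$ is known.

Measurement noise is still allowed. We now learn backward from the end of the task, as in reverse curricula [20].

**Theorem 9.** *Let Assumptions 2 and 3 hold and $\sigma\le c\mu^{-8}$. There is a safe scheme that never stops and obtains good gains for all blocks within*
$$
16\mu+\frac{160\,\mu H\log a}{\log(1/\sigma)}
$$
*iterations.*

*Proof.* Let $W=\lfloor\log(1/\sigma)/(9\log a)\rfloor$. Divide the blocks into $\lceil H/W\rceil$ intervals of length at most $W$, and process them from last to first. For an interval $[k_0,k_1]$, run $16\mu$ iterations that probe the blocks in $[\max\{k_0-1,0\},k_1]$, starting with empty lists. Replay the record before these blocks, and use the gains already computed after them.

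The probed blocks are entered with deviation $O(\sigma)$. Throughout them, the deviation is $O(a^{W+1}\sqrt\sigma)=O(\sigma^{7/18})$, which is below $\sigma^{3/8}$ for small $c$. Lemma 2 keeps the rest of the iteration in the tube.

These iterations form a batch for every probed block, so Lemma 3 gives good gains on $[k_0,k_1]$. The count follows from $W\ge\log(1/\sigma)/(10\log a)$. ∎

This bound involves the prior bound $a$ instead of the true growth. The next result shows that this is unavoidable, even when the true entropy is zero.

**Proposition 10.** *Let $n\ge2$, $a\ge2$ and $W=\lceil\log_a(1/\sigma)\rceil$. Consider (1) with $f_t(x)=A_tx$, $\mathrm{rank}\,A_t\le1$, $\|A_t\|\le a$, zero record, $x_0=0$ and $|d_t|\le\sigma|u_t|$. Let a scheme be safe for this class and never stop. When it is run without noise on $A_t\equiv0$, its inputs satisfy*
$$
|u_t^j|\le\sigma\quad\text{for all }t\le T-(2W+2)\lceil j/(n-1)\rceil.
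$$

*Proof.* Call this run *nominal*, and divide it into phases of $n-1$ iterations. Put $\rho^j=\sum_ta^{-t}|u_t^j|$. Suppose that $\rho^i\le\sigma a^{-\tau}$ in all earlier phases, for an integer $\tau\le T$. For the first phase this holds vacuously with $\tau=T$. By induction, it suffices to show that each iteration $j$ of the current phase satisfies
$$
\rho^j\le a^{W+2-\tau}\le\sigma a^{-(\tau-2W-2)}. \tag{20}
$$
Since $\rho^j\le2$, we may assume $\tau>W$.

Choose unit vectors $o_t$ orthogonal to the $n-1$ nominal states of this phase at time $t$. Consider the alternative system with $A_t=\pm a\,o_{t+1}o_t^\top$ for $t<\tau$, and $A_t=0$ afterwards. It reproduces the earlier iterations of the current phase exactly. Under the inputs of an iteration $i$ from an earlier phase, its states differ from the nominal ones by at most $a^\tau\rho^i\le\sigma$. Measurement noise can hide this difference. Thus the scheme sees the nominal history before iteration $j$, whatever the signs.

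In iteration $j$, let the sensor report the nominal state whenever it is within $\sigma$ of the true state. Put $\alpha_t=o_t^\top x_t$. After each input, choose the signs of $A_t$ and of $d_t=\pm\sigma|u_t|o_{t+1}$ so that
$$
|\alpha_{t+1}|\ge a|\alpha_t|+\sigma|u_t|,\qquad t<\tau.
$$
Safety requires $|\alpha_\tau|\le1$, and therefore $|\alpha_t|\le\sigma$ for $t\le\tau-W$.

As long as the inputs are nominal, the state differs from the nominal one by exactly $\alpha_to_t$. The inputs thus remain nominal up to time $\tau-W$, and
$$
\sigma a^{\tau-W-1}\sum_{t<\tau-W}a^{-t}|u_t^j|\le|\alpha_{\tau-W}|\le\sigma.
$$
The remaining terms of $\rho^j$ sum to at most $2a^{W-\tau}$. Since $a+2\le a^2$, this proves (20). ∎

Both lower bounds apply within class (2). Take $N=2\ell$, $p=m$, $m\ell\ge2$ and $a\ge2$, and let one block represent one step. The first $\ell$ inputs of the block form $u_t\in\mathbb R^{\mu/2}$, and its last $\ell$ outputs carry $x_{t+1}$. The other inputs have no effect, and the other outputs are zero. Assumption 2 then holds with $M=a+2$.

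When $H\log a/\log(1/\sigma)$ is large, Proposition 8 forces order $\mu H\log a/\log(1/\sigma)$ stops. Without stops, Proposition 10 forces that many iterations before $u_0$ can be changed by more than $\sigma$, whereas good gains permit a change of constant size by Lemma 2. Theorems 7 and 9 are therefore worst-case optimal up to absolute constants.

### D. Optimal Performance

For time-varying affine systems, near-optimal cost requires no further exploration.

**Corollary 11.** *In the setting of Theorem 7 or 9, let each $\varphi_k$ be affine. Let the constraints be $w_k\in\mathcal W_k$, where $\mathcal W_k$ is convex and compact, contains the tube and has diameter at most $M$. Let $J(w)=H^{-1}\sum_kJ_k(w_k)$, with $J_k$ convex and $M$-Lipschitz on $\mathcal W_k$, and let $J^*$ be its infimum over undisturbed feasible trajectories.*

*Once all gains are computed, one convex program gives a controller that satisfies the constraints and achieves $J\le J^*+O(\delta)$ in every further iteration.*

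*Proof.* Let $\hat w^0$ be the measured record. Minimize $J(\hat w^0+\bar s)$ over vectors $b_k$ and plans $\bar s_k$, with input parts $\bar v_k$ and $\bar s_{-1}=0$, subject to
$$
|b_k|\le\kappa_1,\qquad|E\bar s_{k-1}-\hat B_{k-1}b_k|\le\kappa_2\delta,\qquad|\bar s_k-\hat C_kE\bar s_{k-1}-\hat D_k\bar v_k|\le\kappa_2\delta.
$$
Require also that $\mathcal W_k$ contain the ball of radius $\kappa_3\delta$ around $\hat w_k^0+\bar s_k$.

If $w$ is undisturbed and feasible, then $w-w^0$ is bounded and satisfies the linear part of (6) up to $O(\sigma)$. By Assumption 2, its extended states are within $O(\sigma)$ of $B_{k-1}b_k$ for some $b_k=O(1)$. By Lemma 3 and convexity, the plan $(1-\lambda)(w-w^0)$ with $\lambda=(\kappa_3+1)\delta$ is feasible for suitable $\kappa_1,\kappa_2$ depending only on $M$. The optimal value is thus at most $J^*+O(\lambda)$.

Conversely, Lemma 3 shows that each feasible plan satisfies the true linear equations up to $O(\delta)$. Apply $v_k=\bar v_k+K_k(z_k-E\bar s_{k-1})$. There is no quadratic remainder, so (7) bounds the tracking error by $O(\delta)$, independently of $\kappa_3$. Choosing $\kappa_3$ above this constant proves both claims. ∎

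## VI. Examples

*Size of the effect.* Take $n=1$, $|A_t|=2$, $T=10^4$ and $\sigma=2^{-16}$. By Theorem 5, every safe deterministic scheme can be forced to stop 624 iterations. With $\sigma=2^{-32}$, it can still be forced to stop 312.

*Linear versus nonlinear.* If $f_t(x)=Ax$ is known to be LTI, then $n$ iterations stopped after two steps identify $A$ up to $O(\sqrt n\,\sigma)$. For small $\sigma$, no more stops are needed, however long the task.

Time invariance alone does not give this saving. Add a fully actuated coordinate $\chi$ to the systems of Theorem 5, and take the record $(x_t,\chi_t)=(0,3t)$. Define $f(x,\chi)=(A_tx,\,3t+3)$ on the disjoint slabs $|\chi-3t|\le1$, and interpolate smoothly between them. This system is time invariant, and $\chi$ reveals nothing inside the tube. The same lower bound therefore holds.

*Prediction horizon.* Let $A_t=\begin{bmatrix}0&a\\0&0\end{bmatrix}$ with $a>1$. Then $\mathcal E=T\log a$ for $N=1$, while $\mathcal E_\beta=0$ for $N=2$. The longer horizon removes transient amplification from (11) and guarantees that no iteration is stopped.

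## VII. Conclusion

We showed that entropy determines the worst-case cost of safely learning to repeat a trajectory of an unknown smooth system. For fully actuated systems with measured state and known input map, an optimal deterministic scheme asymptotically loses one iteration per $\log(1/\sigma)$ units of entropy. For null-controllable input/output systems, an unknown input map adds a factor of order $mN$. Forbidding stops, under exact replay, replaces the true growth by its prior bound.

The noise thresholds in our upper bounds are conservative. The exact constants for underactuated systems and for randomized schemes remain open.

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, 2005.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conf.*, 2019.

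[3] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, 2018.

[4] K. Zhang, R. Zuliani, E. C. Balta, and J. Lygeros, "Data-enabled predictive iterative control," arXiv preprint, 2024.

[5] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, 2022.

[6] B. Nortmann and T. Mylvaganam, "Direct data-driven control of linear time-varying systems," *IEEE Trans. Autom. Control*, 2023.

[7] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[8] R. Zuliani, E. C. Balta, A. Rupenyan, and J. Lygeros, "Iterative learning predictive control for constrained uncertain systems," arXiv:2503.19446, 2025.

[9] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284, 2023.

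[10] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Conf. Learning Theory*, 2021.

[11] Y. Hu, A. Wierman, and G. Qu, "On the sample complexity of stabilizing LTI systems on a single trajectory," arXiv:2202.07187, 2022.

[12] J. Yu, V. Gupta, and A. Wierman, "Online stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[13] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, 2000.

[14] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.

[15] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[16] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy and its estimates," *Automatica*, 2019.

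[17] G. Benettin, L. Galgani, A. Giorgilli, and J.-M. Strelcyn, "Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them," *Meccanica*, 1980.

[18] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, 1982.

[19] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, 1979.

[20] C. Florensa, D. Held, M. Wulfmeier, M. Zhang, and P. Abbeel, "Reverse curriculum generation for reinforcement learning," *Conf. Robot Learning*, 2017.
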